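\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}

\begin{document}

\title{A short proof of the two-auxiliary Marton bound for classical-quantum broadcast channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Savov and Wilde that the Marton region with no common message is achievable on a two-receiver classical-quantum broadcast channel with a finite input alphabet and finite-dimensional outputs. Following an idea of Li and El Gamal from classical coding with side information, we replace the two correlated auxiliary variables by independent ones. One of these is a random ordering of sequences, and the rate lost in the replacement is found by computing one expected value. Both receivers then use ordinary point-to-point decoders, so no covering lemma, overcounting or change of measure is needed. The same method gives the superposition coding inner bound. We also prove the cardinality bounds for both regions, with time sharing allowed.
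\end{abstract}

\section{Introduction}

Does a sender who addresses two receivers at once need anything more than two point-to-point codes? The standard broadcast strategies, superposition coding \cite{C72,B73} and Marton coding \cite{M79}, use codebooks with extra structure, and each comes with its own error analysis. We show that on a classical-quantum (c-q) channel both rate regions follow from the point-to-point theorem of Holevo, Schumacher and Westmoreland (HSW) \cite{H98,SW97}, once the letters of the two codes are chosen suitably.

Yard \textit{et al.}~\cite{YHD11} introduced superposition coding for quantum broadcast channels. Savov and Wilde \cite{SW15} proved the superposition region with a simultaneous decoder and established the quantum Marton region. The difficulty in the Marton scheme is that the sender picks a pair of codewords by inspecting two bins, so the transmitted pair is correlated with the competing words in those bins. Ref.~\cite{SW15} handles this with the overcounting method of Radhakrishnan \textit{et al.}~\cite{RSW16}, together with the mutual covering lemma and a typicality lemma. Further treatments, which allow a common message, appear in \cite{Sen18,SHH24}.

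The simplest earlier proof known to us is that of Gouiaa and Padakandla \cite[Sec.~II-B]{GP25}, whose method is worked out in detail by Belzig \textit{et al.}~\cite[Sec.~4.2]{BGSS26}. It selects the pair with a likelihood encoder. A soft covering lemma, proved by truncation and a variance estimate, shows that the resulting law is close to one in which a correlated pair is planted in the codebooks. The decoding error is then estimated under the planted law, and the bin rates are eliminated. None of this is required when the two auxiliary variables are independent. Cheng \cite[Sec.~4.5]{Cheng23} treats that case and notes that correlated variables would call for additional covering techniques.

In this paper we reduce the correlated case to the independent case \emph{before} any code is drawn. A letter for one receiver is an entire list of sequences, and the letter for the other receiver governs which entry of the list is used. By the chain rule, the receiver of the list loses at most the entropy of the pointer to that entry. Section~\ref{sec:sup} obtains the superposition region in this way (Theorem~\ref{thm:sup}). Section~\ref{sec:marton}, which can be read without Section~\ref{sec:sup}, contains our main argument, the proof of the Marton region with no common message (Theorem~\ref{thm:marton}). There the list is a random ordering and the sender takes its first suitable entry. This always succeeds and gives exactly the desired joint law, so there is no encoding failure and no approximation to control.

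The plan of the reduction is due to Li and El Gamal \cite{LEG18}, who used their strong functional representation lemma to derive the classical Gelfand--Pinsker theorem from point-to-point coding. The link between that theorem and the corners of the Marton region is standard \cite[Ch.~8]{EGK}. We need only a weak form of their lemma, for i.i.d.\ pairs, and we prove it directly. Pointing to an entry of the right joint type in a random list goes back to the reverse Shannon theorem \cite{BSST02} (see also \cite{HJMR10}), and sampling from a set by taking its first element in a random order is Broder's device \cite{Broder97}. Our contribution is to combine these classical ideas into a proof for quantum outputs in which the difficulty above does not arise.

\textit{Note}: Ref.~\cite{SW15} also quotes cardinality bounds for the auxiliary variables from earlier work, without specifying the role of time sharing. They play no part in the coding arguments. Appendix~\ref{app:card} proves them with time sharing allowed: for the convex hull of the Marton regions, and with a time-sharing variable for the superposition regions. It also shows that the quoted superposition bound is false without such a variable.

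\section{Preliminaries}

\subsubsection{Notation}

Alphabets are finite, Hilbert spaces are finite-dimensional, and logarithms are to base two. A c-q broadcast channel is a map $x\mapsto\rho_x^{B_1B_2}$ from an alphabet $\mathcal{X}$ to density operators, and Receiver~$i$ holds $B_i$. For a word $x^n$ we write $\rho_{x^n}=\rho_{x_1}\otimes\cdots\otimes\rho_{x_n}$. If a classical variable $S$ is jointly distributed with the input $X$, then entropies $H$ and mutual informations $I$ refer to the state
\[
\sum_{s,x}p(s,x)\,\proj{s}\otimes\proj{x}\otimes\rho_x^{B_1B_2}.
\]
The same convention applies to $k$ uses of the channel.

\subsubsection{Information processing task}

\begin{definition}
An $(n,R_1,R_2,\varepsilon)$ code has message sets of sizes $M_i\geq 2^{nR_i}$, codewords $x^n(m_1,m_2)$, and positive operator-valued measures (POVMs) $\{\Lambda_{m_1}\}$ on $B_1^n$ and $\{\Gamma_{m_2}\}$ on $B_2^n$, such that
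\[
\frac{1}{M_1M_2}\sum_{m_1,m_2}\Tr\left[(I-\Lambda_{m_1}\otimes\Gamma_{m_2})\,\rho_{x^n(m_1,m_2)}\right]\leq\varepsilon .
\]
We call $(R_1,R_2)$ \emph{achievable} if, whenever $\varepsilon,\delta>0$, there are $(n,R_1-\delta,R_2-\delta,\varepsilon)$ codes for all large $n$.
\end{definition}

Prescribing the sizes $M_i$ exactly gives the same notion, since passing to uniformly random subsets of the messages does not increase the expected error. It is convenient to allow negative rates, which demand no more than rate zero.

The set of achievable pairs is closed, and lowering a coordinate preserves achievability. The set is convex, because codes can be concatenated (time sharing). Finally, if $(kR_1,kR_2)$ is achievable for the $k$-fold channel $x^k\mapsto\rho_{x^k}$, then $(R_1,R_2)$ is achievable for the original channel.

\subsubsection{Useful lemmas}

Our only coding tool is the HSW theorem in its usual random coding form. Appendix~\ref{app:hsw} includes a proof for completeness.

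\begin{lemma}[HSW \cite{H98,SW97}]\label{lem:hsw}
Let $s\mapsto\sigma_s^B$ be a c-q channel with input $S\sim p$. Fix $R<I(S;B)$, and draw $M\leq\lceil 2^{nR}\rceil$ words $S^n(m)$ with all letters i.i.d.\ according to $p$. There is a POVM $\{\Lambda_m\}$, determined by these words, such that
\[
\EE\,\frac1M\sum_m\Tr\left[(I-\Lambda_m)\,\sigma_{S^n(m)}\right]\to0\qquad(n\to\infty).
\]
\end{lemma}

Using it twice gives the known bound for independent auxiliary variables; see \cite{C75} for classical channels and \cite[Theorem~7]{Cheng23} for c-q channels.

\begin{lemma}[Independent letters]\label{lem:ind}
Let $S_1,S_2,X$ be jointly distributed, with $S_1$ and $S_2$ independent. Then $\big(I(S_1;B_1),\,I(S_2;B_2)\big)$ is achievable.
\end{lemma}

\begin{IEEEproof}
Fix $R_i<I(S_i;B_i)$. Draw two independent codebooks $\{S_i^n(m_i)\}$ of sizes $\lceil2^{nR_i}\rceil$, and give Receiver~$i$ the POVM of Lemma~\ref{lem:hsw} for the channel $\sigma^{B_i}_s=\sum_xp_{X|S_i}(x|s)\rho_x^{B_i}$. Draw each codeword $x^n(m_1,m_2)$ letter by letter from $p_{X|S_1S_2}$, given $S_1^n(m_1)$ and $S_2^n(m_2)$.

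Condition on the first codebook. This fixes the POVM of Receiver~1. Since $\sum_{s_2}p(s_2)p(x|s_1,s_2)=p(x|s_1)$, his expected state for the messages $(m_1,m_2)$ is $\sigma_{S_1^n(m_1)}$. His expected error is therefore exactly the one in Lemma~\ref{lem:hsw}, and likewise for Receiver~2. The probability that either errs is at most the sum of the two errors, so some realization of the code has vanishing error.
\end{IEEEproof}

\begin{lemma}[Chain rule bound]\label{lem:chain}
For classical $Z,V$ and a quantum system $B$,
\[
I(Z;B)\geq I(V;B)-H(V|Z).
\]
\end{lemma}

\begin{IEEEproof}
The Holevo information of an ensemble lies between zero and the entropy of its label \cite{Wilde}. Hence $I(Z;B|V)\geq0$ and $I(V;B|Z)\leq H(V|Z)$. Insert these into the identity $I(Z;B)+I(V;B|Z)=I(V;B)+I(Z;B|V)$.
\end{IEEEproof}

\section{Superposition coding inner bound}\label{sec:sup}

Here a letter for Receiver~2 is the index of a cloud center. A letter for Receiver~1 is a list containing one satellite of every center.

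\begin{theorem}[Superposition coding inner bound \cite{YHD11,SW15}]\label{thm:sup}
For every c-q broadcast channel and every distribution $p(w,x)$, all pairs $R_1,R_2\geq0$ with
\begin{equation}\label{eq:sup}
R_1\leq I(X;B_1|W),\qquad R_2\leq I(W;B_2),\qquad R_1+R_2\leq I(X;B_1)
\end{equation}
are achievable. If the three quantities are conditioned on a time-sharing variable, then the union of these regions is unchanged and is already obtained with $|\mathcal W|\leq\min\{|\mathcal X|,\,|B_1|^2+|B_2|^2-1\}$.
\end{theorem}

\begin{IEEEproof}
The last sentence is proved in Appendix~\ref{app:card}.

\textbf{Letter construction.} Fix $k$ and let $J$ be a uniform string of $\lceil kR_2\rceil$ bits. For each possible value $j$, independently draw $(W^k(j),X^k(j))$ i.i.d.\ from $p(w,x)$. Put $C=(W^k(j))_j$ and $Z=(X^k(j))_j$, and feed $X^k(J)$ into the $k$-fold channel. Given any value of $C$, the variables $Z$ and $J$ are independent. By Lemma~\ref{lem:ind} and time sharing over the values of $C$, the pair
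\begin{equation}\label{eq:sup-pair}
\tfrac1k\big(I(Z;B_1^k|C),\ I(J;B_2^k|C)\big)
\end{equation}
is achievable.

\textbf{Rate analysis.} We claim that for $i=1,2$,
\begin{equation}\label{eq:cloud}
I(J;B_i^k|C)\geq k\min\{R_2,I(W;B_i)\}-o(k).
\end{equation}
We may assume that the minimum is positive. Take $r>0$ below it, and split $J$ into its first $\lfloor kr\rfloor$ bits $J'$ and the remainder $J''$. Given $J''$, the centers indexed by $J'$ form a random codebook for the channel $w\mapsto\sum_xp(x|w)\rho_x^{B_i}$. By Lemma~\ref{lem:hsw}, $J'$ can be recovered from $(B_i^k,J'',C)$ with vanishing error. The Holevo bound and Fano's inequality \cite{Wilde} give
\[
I(J;B_i^k|C)\geq I(J';B_i^k|J''C)\geq kr-o(k),
\]
and \eqref{eq:cloud} follows.

The second coordinate of \eqref{eq:sup-pair} is thus at least $R_2-o(1)$. For the first, note that $Z$ and $J$ determine $X^k(J)$. Lemma~\ref{lem:chain} then gives
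\begin{align*}
I(Z;B_1^k|C)&\geq I(X^k(J);B_1^k|C)-\lceil kR_2\rceil\\
&=kI(X;B_1|W)+I(J;B_1^k|C)-\lceil kR_2\rceil\\
&\geq k\min\{I(X;B_1|W),\ I(X;B_1)-R_2\}-o(k).
\end{align*}
The equality holds because $H(B_1^k|X^k(J),C)=kH(B_1|X)$ and $H(B_1^k|J,C)=kH(B_1|W)$. The last step uses \eqref{eq:cloud} and $I(W;B_1)+I(X;B_1|W)=I(X;B_1)$. By \eqref{eq:sup} the final minimum is at least $R_1$. Now let $k\to\infty$.
\end{IEEEproof}

\section{Marton inner bound}\label{sec:marton}

We turn to the main result. A letter for Receiver~1 is now a sequence in $\mathcal U_1^k$, and a letter for Receiver~2 is an ordering of all the sequences in $\mathcal U_2^k$.

\begin{theorem}[Marton inner bound \cite{SW15}]\label{thm:marton}
Consider a c-q broadcast channel, a distribution $p(u_1,u_2)$ and a function $f:\mathcal U_1\times\mathcal U_2\to\mathcal X$, and put $X=f(U_1,U_2)$. All pairs with
\begin{align*}
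R_1&\leq I(U_1;B_1),\\
R_2&\leq I(U_2;B_2),\\
R_1+R_2&\leq I(U_1;B_1)+I(U_2;B_2)-I(U_1;U_2)
\end{align*}
are achievable. The convex hull of the union of these regions is already obtained with $|\mathcal U_1|,|\mathcal U_2|\leq|\mathcal X|$.
\end{theorem}

\begin{IEEEproof}
The last sentence is proved in Appendix~\ref{app:card}. Write $I_i=I(U_i;B_i)$ for $i=1,2$, and $I_0=I(U_1;U_2)$. For a pair in the region, the slacks $I_1-R_1$ and $I_2-R_2$ are nonnegative and sum to at least $I_0$. The pair therefore lies below a convex combination of the corners
\begin{equation}\label{eq:corners}
(I_1,\ I_2-I_0)\qquad\text{and}\qquad(I_1-I_0,\ I_2).
\end{equation}
By time sharing and symmetry, it is enough to achieve the first corner.

\textbf{Letter construction.} Let $(\bU,\bV)$ consist of $k$ independent copies of $(U_1,U_2)$. Let $T$ be its joint type, which records how often each pair of symbols occurs. There are at most $(k+1)^{|\mathcal U_1||\mathcal U_2|}$ types, so $H(T)=O(\log k)$.

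Pairs of sequences with the same joint type are equally likely and differ only by a permutation of the $k$ positions. Hence, given $T=t$, the sequence $\bV$ is uniform on a set $A_t$, of size $a_t$ say. Given also $\bU=u$, it is uniform on a nonempty subset $A_{t,u}\subseteq A_t$ whose size $d_t$ does not depend on $u$. In particular,
\begin{equation}\label{eq:ratio}
\EE\log\frac{a_T}{d_T}=H(\bV|T)-H(\bV|\bU T)\leq H(\bV)-H(\bV|\bU)+H(T)=kI_0+H(T).
\end{equation}

Now generate the same variables in another way. Draw $(\bU,T)$ from its joint law. Independently, draw a uniformly random ordering $Z$ of the finite set $\mathcal U_2^k$, and set
\[
\bV=\text{the first element of $A_{T,\bU}$ in the ordering $Z$}.
\]
The first element of a fixed set in a random ordering is uniform on that set, so the law of $(\bU,T,\bV)$ is unchanged. Apply $f$ to $(\bU,\bV)$ symbol by symbol and feed the result into the $k$-fold channel. Since $\bU$ and $Z$ are independent, Lemma~\ref{lem:ind} shows that the pair
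\begin{equation}\label{eq:marton-pair}
\tfrac1k\big(I(\bU;B_1^k),\ I(Z;B_2^k)\big)
\end{equation}
is achievable.

\textbf{Rate analysis.} Let $K$ be the position of $\bV$ when $A_T$ is listed in the order $Z$. Given $T=t$ and $\bU=u$, each element of $A_t\setminus A_{t,u}$ precedes all of $A_{t,u}$ with probability $1/(d_t+1)$. Therefore
\[
\EE[K\,|\,T=t]=1+\frac{a_t-d_t}{d_t+1}\leq\frac{a_t}{d_t}.
\]
Among laws on the positive integers with mean $\mu$, the geometric law has the largest entropy, and that entropy is at most $\log(e\mu)$. Since $Z$, $T$ and $K$ determine $\bV$, we obtain from \eqref{eq:ratio} that
\[
H(\bV|Z)\leq H(T)+H(K|T)\leq H(T)+\EE\log\frac{e\,a_T}{d_T}\leq kI_0+O(\log k).
\]
The pair $(\bU,\bV)$ is still i.i.d., so $I(\bU;B_1^k)=kI_1$ and $I(\bV;B_2^k)=kI_2$. By Lemma~\ref{lem:chain},
\[
I(Z;B_2^k)\geq I(\bV;B_2^k)-H(\bV|Z)\geq k(I_2-I_0)-O(\log k).
\]
Letting $k\to\infty$ in \eqref{eq:marton-pair} shows that $(I_1,I_2-I_0)$ is achievable.
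\end{IEEEproof}

\begin{remark}
The selected sequence $\bV$ is correlated with the entries of $Z$ that were passed over, just as a selected codeword is correlated with the rest of its bin in \cite{SW15}. Here that correlation is internal to a single letter. It is part of the memoryless c-q channel from $Z$ to $B_2^k$, for which distinct codewords are independent. The alphabet of $Z$ is very large, but it is finite and stays fixed while the block length in Lemma~\ref{lem:ind} grows. Only afterwards does $k$ tend to infinity.
\end{remark}

\section{Conclusion}

We have derived the superposition region and the Marton region with no common message from the HSW theorem. In each case one receiver's letter is a list, and the chain rule charges him for the pointer into it. Beyond HSW, the Marton argument uses quantum theory only through the elementary Lemma~\ref{lem:chain}.

The argument is asymptotic and takes two limits in succession, so it does not recover the one-shot bounds of \cite{RSW16,Sen18}. It would be interesting to know whether a one-shot form of Lemma~\ref{lem:chain} yields comparable bounds by the same route.

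\appendices

\section{Cardinality bounds}\label{app:card}

We use the standard support reduction; see \cite{GA12,EGK} for classical channels and \cite{BGSS26} for a related c-q region. If a polytope of distributions is cut out of the nonnegative orthant by linear equations of rank at most $d$, then each of its vertices has at most $d$ nonzero entries.

\textbf{Marton region.} Fix $f$ and $p(u_2|u_1)$, and let $p(u_1)$ vary subject to keeping the law of $X$ fixed. This imposes $|\mathcal X|$ linear equations, which imply normalization and fix $H(B_1)$ and $H(B_2)$. On the resulting polytope,
\begin{align*}
I_1&=H(B_1)-H(B_1|U_1),\\
I_2&=H(B_2)-H(B_2|U_2),\\
I_1+I_2-I_0&=I_1+H(B_2)+H(U_2|U_1)-H(U_2B_2)
\end{align*}
are convex functions of $p(u_1)$. Indeed, $H(B_1|U_1)$ and $H(U_2|U_1)$ are linear, while $H(B_2|U_2)$ and $H(U_2B_2)$ are concave. Write the given $p(u_1)$ as an average of vertices. Each of the three bounds is then at most its average over these vertices, at which $U_1$ takes at most $|\mathcal X|$ values. Repeat the step at each vertex with $U_1$ and $U_2$ exchanged. This does not enlarge the support of $U_1$.

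The original region is thus contained in the region defined by an average of triples $(I_0,I_1,I_2)$ with $|\mathcal U_1|,|\mathcal U_2|\leq|\mathcal X|$. The corners \eqref{eq:corners} are linear in the triple, so every point of that region lies below a convex combination of corners with such alphabets. Negative rates can be avoided: a corner $(I_1,I_2-I_0)$ with $I_2<I_0$ lies below $(I(X;B_1),0)$, which comes from $U_1=X$ and constant $U_2$. The other corner is treated symmetrically.

\textbf{Superposition region.} Fix $p(x|w)$ and put $\sigma_w^{B_i}=\sum_xp(x|w)\rho_x^{B_i}$. Let $p(w)$ vary subject to keeping $\sum_wp(w)(\sigma_w^{B_1},\sigma_w^{B_2})$ fixed. The pairs $(\sigma_w^{B_1},\sigma_w^{B_2})$ are mixtures of $|\mathcal X|$ fixed pairs, and each consists of two Hermitian operators of equal trace. The equations therefore have rank at most $d=\min\{|\mathcal X|,|B_1|^2+|B_2|^2-1\}$.

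All three quantities in \eqref{eq:sup} are affine on this polytope. Write $p(w)$ as an average of vertices, labeled by a variable $Q$. The quantities then equal
\[
I(X;B_1|WQ),\qquad I(W;B_2|Q),\qquad I(X;B_1|Q),
\]
and $W$ takes at most $d$ values for each value of $Q$. Conversely, any region defined by three such conditional quantities is contained in the region \eqref{eq:sup} for the auxiliary variable $(W,Q)$. This completes the proof of Theorem~\ref{thm:sup}.

\begin{remark}
The variable $Q$ cannot be dropped, even if one takes the convex hull of the regions. Take $\mathcal X=\{0,1\}$ and classical outputs, so that $d=2$. Let $B_1$ be the output of a binary symmetric channel with crossover probability $\frac14$. Let $Y$ be obtained by erasing the input $0$ with probability $\frac14$ and the input $1$ with probability $\frac12$. Let $B_2$ equal $Y$ with probability $\lambda$, and a new symbol otherwise. For $\Pr\{X=1\}=s$, put $g_1(s)=I(X;B_1)$ and $g_2(s)=I(X;Y)$, so that $I(X;B_2)=\lambda g_2(s)$.

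The function $g_1$ has bounded derivative, vanishes at $0$ and $1$, and is maximal only at $\frac12$. The function $g_2$ is at least half the binary entropy, and $g_2'(\frac12)=\frac14\log\frac43\neq0$. So $g_1/g_2$ tends to zero at both endpoints and is not stationary at $\frac12$, where its value is some $\lambda_0\in(0,1)$. Its maximum $\kappa$ thus exceeds $\lambda_0$, and the set $F$ of maximizers is a compact subset of $(0,1)$. Choose $\lambda<\lambda_0$ so close to $\lambda_0$ that
\[
G^*=\frac{\lambda_0-\lambda}{\kappa-\lambda}\,g_2(\tfrac12)<\tfrac12\min_Fg_2 .
\]

Put $S=\Pr\{X=1|W\}$ and $G=\EE\,g_2(S)$. Every region \eqref{eq:sup} satisfies $R_1+R_2\leq g_1(\frac12)$. Equality forces $\EE S=\frac12$, and then
\[
R_1\leq\EE\,g_1(S)\leq\kappa G,\qquad R_2\leq\lambda\big(g_2(\tfrac12)-G\big).
\]
Adding these gives $G\geq G^*$. Hence no point of a region on the line $R_1+R_2=g_1(\frac12)$ has larger $R_2$ than the point $R^*=\big(\kappa G^*,\lambda(g_2(\frac12)-G^*)\big)$ of that line. It follows that $R^*$ lies in the convex hull of a family of regions only if it lies in one of them.

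A region contains $R^*$ exactly when $\EE S=\frac12$, $G=G^*$ and $S\in F\cup\{0,1\}$ almost surely. This can be arranged with three values $0,s,1$, by giving some $s\in F$ probability $G^*/g_2(s)<\frac12$. It cannot be arranged with two values: such an $S$ with mean $\frac12$ gives $F$ probability zero or at least $\frac12$, so $G=0$ or $G>G^*$.
\end{remark}

\section{Point-to-point coding lemma}\label{app:hsw}

We prove Lemma~\ref{lem:hsw}. Inequality \eqref{eq:pgm} is a form of Cheng's bound \cite{Cheng23}, and the projector estimates are standard \cite{Wilde}.

\begin{IEEEproof}
Write $\sigma_m=\sigma_{S^n(m)}$ and $\Sigma=\sum_m\sigma_m$. Put $\Lambda_m=\Sigma^{-1/2}\sigma_m\Sigma^{-1/2}$, with inverses taken on the support. Completing these operators to a POVM can only reduce the error. For $0\leq P\leq I$, expanding the squared Hilbert--Schmidt norm of $\Sigma^{-1/4}\sigma_m\Sigma^{-1/4}-\Sigma^{1/4}P\Sigma^{1/4}$ gives
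\begin{equation}\label{eq:pgm}
\Tr[\Lambda_m\sigma_m]\geq2\Tr[P\sigma_m]-\Tr[\Sigma^{1/2}P\Sigma^{1/2}P]\geq\Tr[P\sigma_m]-\sum_{m'\neq m}\Tr[P\sigma_{m'}],
\end{equation}
where the second step uses $\Tr[\Sigma^{1/2}P\Sigma^{1/2}P]\leq\Tr[P\Sigma]$.

Fix $\delta>0$ with $R<I(S;B)-2\delta$, and put $\bar\sigma=\sum_sp(s)\sigma_s$. Let $\Pi$ be the spectral projector of $\bar\sigma^{\otimes n}$ for eigenvalues at most $2^{-n(H(B)-\delta)}$. Let $\Pi_m$ be that of $\sigma_m$ for eigenvalues at least $2^{-n(H(B|S)+\delta)}$. Take $P=\Pi\,\Pi_m\Pi$.

By the weak law of large numbers, $\EE\Tr[\Pi\sigma_m]$ and $\EE\Tr[\Pi_m\sigma_m]$ tend to one. Writing $\perp$ for the complementary projector, every vector $\psi$ satisfies
\[
\langle\psi|(I-P)|\psi\rangle=\|\Pi^\perp\psi\|^2+\|\Pi_m^\perp\Pi\psi\|^2\leq3\|\Pi^\perp\psi\|^2+2\|\Pi_m^\perp\psi\|^2 ,
\]
so $\EE\Tr[P\sigma_m]\to1$. For $m'\neq m$, independence and $\Tr\Pi_m\leq2^{n(H(B|S)+\delta)}$ give
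\[
\EE\Tr[P\sigma_{m'}]=\EE\Tr[\Pi_m\,\Pi\bar\sigma^{\otimes n}\Pi]\leq2^{-n(I(S;B)-2\delta)} .
\]
There are at most $2^{nR}$ such terms, so the right side of \eqref{eq:pgm} has expectation tending to one, uniformly in $m$.
\end{IEEEproof}

\end{document}
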